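# A short proof of the uniform consistency of the quantile-copula conditional density estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Faugeras [9] showed that, with suitable bandwidths, the quantile-copula estimator of a conditional density converges at the rate $(\ln n/n)^{1/3}$, uniformly over a compact interval of responses, almost surely and in probability. We give a short, self-contained proof. The data are i.i.d. with continuous margins, and the response and copula densities are twice continuously differentiable near the points where they are evaluated. The kernels are centred probability densities of bounded support and bounded variation. A single sandwich between an upper and a lower kernel handles the estimated ranks, the random evaluation point and the supremum together. The probabilistic part then reduces to Markov's inequality and a union bound. The kernels need not be differentiable.

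**Key Words:** Conditional density estimation, Copulas, Ranks, Uniform consistency, Bracketing.

## 1 Introduction

Suppose that a real response $Y$ is to be predicted from a real covariate $X$ through the modes or level sets of the conditional density $f(y|x)$. How accurately can this density be estimated, for all $y$ in an interval at once? For the quantile-copula estimator of [8], Theorem 2.1 of Faugeras [9] gives the rate $(\ln n/n)^{1/3}$ under second order smoothness conditions. The analysis of the predictors in [9] rests on that theorem.

The difficulty is that the estimator involves a kernel average of ranks, which are dependent, evaluated at a random point. The proof in [9] removes these two features one after the other, by Taylor expansions of the kernel, estimates on a kernel estimator of a gradient, a law of the iterated logarithm and a covering argument. It then invokes the theorems of Bickel and Rosenblatt [2] and Stute [15, 16] on ordinary kernel estimators.

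A toy case suggests a shortcut. With the uniform kernel, the copula part of the estimator counts the normalized rank pairs in a square of side $a_n$. Replacing the empirical margins by the true ones moves each point, and the square itself, by at most some $\delta_n$ of order $\sqrt{\ln n/n}$. The count therefore lies between two counts of independent points, in squares of sides $a_n\pm4\delta_n$. The relative change of area is of order $\sqrt{\ln n/(na_n^2)}$, an error which the theorem allows anyway. A similar enlargement lets us move the centre of the square to a finite grid, and this disposes of the supremum.

We carry out this argument for kernels of bounded variation. One proposition, on kernel averages whose arguments are arbitrarily perturbed by a small amount, covers both factors of the estimator. No result on kernel estimators or empirical processes is assumed.

The ingredients have precedents. Bracketing goes back to Blum [3] and DeHardt [4]. Devroye and Wagner [5] and Wu and Wu [17] treat irregular kernels by approximation with step functions, and Hansen [11] passes to a grid by dominating the increments of a kernel by an auxiliary kernel. For wavelet estimators of copula densities, the ranks are controlled through the uniform distance between empirical and true margins by Autin, Le Pennec and Tribouley [1], who also use Bernstein's inequality, and by Seck and Mamane [14]. Nagler and Czado [12] study the stability of smooth kernel estimators of copula densities under perturbation of the data. These three works, like [9], compare the estimator with its analogue for known margins, which is analysed separately. The simplification here is that the brackets needed for the supremum already contain the rank-based estimator, so the comparison can be omitted.

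Section 2 defines the estimator, states the theorem and proves it from two auxiliary results. Section 3 compares the assumptions and the argument with those of [9]. The auxiliary results are proved in the appendix, section 4.

## 2 The estimator and its uniform consistency

### 2.1 Definition of the estimator

Let $(X_i,Y_i)$, $i\ge1$, be independent copies of $(X,Y)$. Write $F,G$ for the marginal distribution functions and $F_n,G_n$ for their empirical versions. If $Y$ has density $g$ and $(F(X),G(Y))$ has density $c$, the copula density, then

$$f(y|x)=g(y)\,c(F(x),G(y)).$$

Given kernels $K_0,K$ and non-random bandwidths $h_n,a_n>0$, the estimator of [8] is

$$\hat f_n(y|x):=\hat g_n(y)\,\hat c_n(F_n(x),G_n(y)),$$

where

$$\hat g_n(y):=\frac1{nh_n}\sum_{i=1}^nK_0\Big(\frac{y-Y_i}{h_n}\Big),\qquad
\hat c_n(u,v):=\frac1{na_n^2}\sum_{i=1}^nK\Big(\frac{u-F_n(X_i)}{a_n}\Big)K\Big(\frac{v-G_n(Y_i)}{a_n}\Big).$$

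### 2.2 Uniform consistency result

We write $\|\cdot\|$ for the maximum norm of a vector and $\|\cdot\|_\infty$ for the supremum norm of a function. The notation $u_n\simeq v_n$ means that $u_n/v_n$ has a finite positive limit. We write $\xi_n=O_{a.co.}(r_n)$ ("almost completely") if, for some constant $M$, the inequality $|\xi_n|\le Mr_n$ holds outside events whose probabilities are summable in $n$. This implies $\xi_n=O_P(r_n)$ and, by the Borel–Cantelli lemma, $\xi_n=O_{a.s.}(r_n)$.

Fix compact sets $I,J\subset\mathbb R$.

**Assumption A**

(i) $F$ and $G$ are continuous, and the densities $g$ and $c$ exist;

(ii) $g$ is of class $C^2$ on an open set containing $J$, and $c$ is of class $C^2$ on an open set containing $F(I)\times G(J)$.

**Assumption B.** Each kernel $k\in\{K_0,K\}$

(i) has bounded support and bounded variation (hence is bounded);

(ii) is nonnegative, with $\int k(t)\,dt=1$ and $\int t\,k(t)\,dt=0$.

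**Theorem 2.1.** *Suppose that **A** and **B** hold and that*

$$r_n:=h_n^2+a_n^2+\sqrt{\frac{\ln n}{nh_n}}+\sqrt{\frac{\ln n}{na_n^2}}\longrightarrow0 .$$

*Then*

$$\sup_{x\in I,\;y\in J}\big|\hat f_n(y|x)-f(y|x)\big|=O_{a.co.}(r_n).$$

*In particular, if $h_n\simeq(\ln n/n)^{1/5}$ and $a_n\simeq(\ln n/n)^{1/6}$, the supremum is both $O_P\big((\ln n/n)^{1/3}\big)$ and $O_{a.s.}\big((\ln n/n)^{1/3}\big)$.*

Theorem 2.1 of [9] follows from the last assertion with $I=\{x\}$ and $J$ an interval; see section 3.1.

*Proof.* We apply Proposition 4.1 twice, with $\rho_n=10r_n$. The definition of $r_n$ ensures its bandwidth conditions in both cases.

First take $d=1$, $Z_i=Y_i$, $S=J$, $k=K_0$, $b_n=h_n$ and $e_i=0$. This gives

$$\sup_{y\in J}|\hat g_n(y)-g(y)|=O_{a.co.}(r_n).\tag{1}$$

Next take $d=2$, $Z_i=(F(X_i),G(Y_i))$, $S=F(I)\times G(J)$, $k=K$ and $b_n=a_n$. Then $\hat c_n(F_n(x),G_n(y))$ is exactly the average $p_n(z;e)$ of the proposition, for

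$$z=(F(x),G(y)),\qquad e_i=\frac1{a_n}\begin{pmatrix}(F_n-F)(x)-(F_n-F)(X_i)\\ (G_n-G)(y)-(G_n-G)(Y_i)\end{pmatrix}.$$

By Lemma 4.1(ii), outside an event of probability $O(n^{-2})$ we have $\|e_i\|\le10\sqrt{\ln n/(na_n^2)}\le\rho_n$ for all $i,x,y$. Hence

$$\sup_{x\in I,\;y\in J}\big|\hat c_n(F_n(x),G_n(y))-c(F(x),G(y))\big|=O_{a.co.}(r_n).\tag{2}$$

Since $g$ is bounded on $J$, $c$ is bounded on $F(I)\times G(J)$ and $r_n\to0$, the bounds (1) and (2) give the same bound for the product of the two estimators. For the particular bandwidths, $r_n\simeq(\ln n/n)^{1/3}$. □

## 3 Remarks on the assumptions and on the proof

### 3.1 The assumptions of the original theorem

The kernel conditions of [9] include Assumption B, and also require $K$ to have a bounded second derivative. The margins in [9] are differentiable and the densities exist, which gives A(i). The densities $g$ and $c$ are taken there to be $C^2$ on their supports. They are estimated on a compact interval $J$ and a compact set $D\subset(0,1)^2$ interior to these supports, which gives A(ii).

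Here $D$ is understood to contain the points $(F(x),G(y))$, $y\in J$, at which $c$ is estimated. This is implicit in the statement in [9] and is used in its proof. If $c$ is $C^2$ on all of $(0,1)^2$, no such convention is needed, because the hypotheses of [9] place these points in $(0,1)^2$.

In general, some condition of this kind is necessary. Take standard normal margins, and let $c$ equal $2$ on $[0,\frac12]^2\cup[\frac12,1]^2$ and $0$ elsewhere, so that $c$ is constant on its support. If $F(x)=1/4$, then $f(\cdot|x)$ has a jump of size $2g(0)$ at $0$. For continuous $K_0$, however, $\hat f_n(\cdot|x)$ is almost surely continuous at $0$, since $G_n$ is constant near $0$. The uniform error on $[-1,1]$ is then at least $g(0)$ for every $n$.

Theorem 2.1 thus contains the original result. It is also uniform in $x$, allows general bandwidths and requires no positivity of the densities. It covers the uniform and Epanechnikov kernels for $K$.

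### 3.2 Comparison of the arguments

Proposition 4.1 replaces both approximation propositions of [9, section 6.2] and both theorems quoted in [9, section 6.1]. Shortening the approximation steps alone would still leave the uniform rate for ordinary kernel estimators to be imported. That rate is available from empirical process theory [7, 10, 15, 16] or, for piecewise monotone kernels on the line, from the recent symmetrization argument of Portier [13]. Here it is the case $e_i=0$ of the proposition, and allowing $e_i\ne0$ costs one triangle inequality.

The sandwich shows that the effect of the ranks is at most of the order of the estimation error. It does not show that this effect is of smaller order. That finer fact matters for the pointwise limit law in [8], but the uniform consistency theorem does not need it.

## 4 Appendix

Throughout, $n$ is large, and the constants in $O(\cdot)$ are non-random and independent of $n$.

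### 4.1 A classical deviation bound

Part (i) below is a form of Bernstein's inequality, and part (ii) is a weak form of the Dvoretzky–Kiefer–Wolfowitz inequality [6]. We include the standard proofs.

**Lemma 4.1.** *(i) Let $Z_1,Z_2,\dots$ be i.i.d. Let $\Phi_n$ be a non-random family of $O(n)$ measurable functions with values in a fixed interval $[0,B]$, and let $0<s_n\to0$. Outside an event of probability $O(n^{-2})$, every $\varphi\in\Phi_n$ satisfies*

$$\Big|\frac1n\sum_{i=1}^n\varphi(Z_i)-E\varphi(Z_1)\Big|\le Bs_n\,E\varphi(Z_1)+\frac{3\ln n}{ns_n}.$$

*(ii) If $F$ is continuous, then $\|F_n-F\|_\infty\le5\sqrt{\ln n/n}$ outside an event of probability $O(n^{-2})$. The same holds for $G$.*

*Proof.* (i) Put $m=E\varphi(Z_1)$ and $s=s_n$, so that $sB\le1$ for large $n$. Since $e^t\le1+t+t^2$ for $|t|\le1$, and $\varphi^2\le B\varphi$,

$$Ee^{\pm s\varphi(Z_1)}\le1\pm sm+Bs^2m\le e^{\pm sm+Bs^2m}.$$

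By independence,

$$E\exp\Big(\pm s\sum_{i=1}^n(\varphi(Z_i)-m)-nBs^2m\Big)\le1 .$$

By Markov's inequality, the exponent exceeds $3\ln n$ with probability at most $n^{-3}$. Divide by $ns$, and take a union bound over both signs and all $\varphi\in\Phi_n$.

(ii) Choose $t_j$ with $F(t_j)=j/n$ for $1\le j<n$. Part (i), applied to the indicators of $(-\infty,t_j]$ with $s_n=\sqrt{\ln n/n}$, gives $\max_j|F_n(t_j)-F(t_j)|\le4s_n$. By monotonicity, $\|F_n-F\|_\infty\le4s_n+1/n\le5s_n$. □

### 4.2 A uniform approximation proposition

**Proposition 4.1.** *Let $d\in\{1,2\}$. Let $Z_1,Z_2,\dots$ be i.i.d. in $\mathbb R^d$, with a density $p$ of class $C^2$ on an open set containing a compact set $S$. Let $k$ satisfy **B**, and put $\mathbf k(t)=\prod_{j=1}^dk(t_j)$. Let $b_n,\rho_n>0$ be non-random, with*

$$\rho_n\to0,\qquad b_n^2\le\rho_n,\qquad \ln n\le nb_n^d\rho_n^2.\tag{3}$$

*For $z,e_1,\dots,e_n\in\mathbb R^d$, define*

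$$p_n(z;e):=\frac1{nb_n^d}\sum_{i=1}^n\mathbf k\Big(\frac{z-Z_i}{b_n}+e_i\Big).$$

*Then*

$$\sup_{z\in S}\;\sup_{\|e_1\|,\dots,\|e_n\|\le\rho_n}|p_n(z;e)-p(z)|=O_{a.co.}(\rho_n).$$

The bound holds for all perturbations simultaneously, so the $e_i$ may depend on the sample and on the evaluation point in any way.

*Proof.* Write $b=b_n$ and $\rho=\rho_n$. Both tend to $0$, and we may assume $\rho\le1$. Fix a compact neighbourhood $S'$ of $S$ on which $p$ and its derivatives of orders one and two are bounded.

- **Upper and lower kernels.** Set

  $$k^+(t):=\sup_{|s-t|<2\rho}k(s),\qquad k^-(t):=\inf_{|s-t|<2\rho}k(s).$$

  These functions are semicontinuous, hence measurable. They vanish outside a fixed interval, and $0\le k^-\le k\le k^+\le\|k\|_\infty$. If $V(t)$ is the total variation of $k$ on $(-\infty,t]$, then

  $$\int(k^+-k^-)\le\int\big[V(t+2\rho)-V(t-2\rho)\big]\,dt=4\rho\,V(+\infty).$$

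  Thus $\int k^\pm=1+O(\rho)$. The products $\mathbf k^\pm(t):=\prod_jk^\pm(t_j)$ satisfy $\mathbf k^-\le\mathbf k\le\mathbf k^+$, so

  $$\int|\mathbf k^\pm-\mathbf k|=\Big|\Big(\int k^\pm\Big)^d-1\Big|=O(\rho).\tag{4}$$

- **The sandwich.** Partition $\mathbb R^d$ into half-open cubes of side $b\rho$, and pick one point of $S$ in each cube that meets $S$. By (3), $(b\rho)^d\ge b^d\rho^2\ge\ln n/n$, so these points form a non-random set $S_n$ of cardinality $O(n)$.

  Given $z\in S$, let $w\in S_n$ lie in the same cube. If $\|e_i\|\le\rho$, then $(z-Z_i)/b+e_i$ is at distance less than $2\rho$ from $(w-Z_i)/b$. Therefore, for every sample and all such $e_1,\dots,e_n$,

  $$p_n^-(w)\le p_n(z;e)\le p_n^+(w),\qquad\text{where}\quad p_n^\pm(w):=\frac1{nb^d}\sum_{i=1}^n\mathbf k^\pm\Big(\frac{w-Z_i}b\Big).\tag{5}$$

  Also $p(z)=p(w)+O(b\rho)$ uniformly. It thus suffices to show that $\max_{w\in S_n}|p_n^\pm(w)-p(w)|=O_{a.co.}(\rho)$.

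- **Bias.** For large $n$, the integrals below involve only values of $p$ on $S'$. By (4), and then Taylor's formula for $p$, whose linear term integrates to zero by B(ii),

  $$\begin{aligned}Ep_n^\pm(w)&=\int\mathbf k^\pm(t)\,p(w-bt)\,dt=\int\mathbf k(t)\,p(w-bt)\,dt+O(\rho)\\&=p(w)+O(b^2+\rho)=p(w)+O(\rho),\end{aligned}\tag{6}$$

  uniformly in $w\in S_n$.

- **Deviation.** Apply Lemma 4.1(i) to the functions $\mathbf k^\pm((w-\cdot)/b)$, $w\in S_n$, with $B=\|k\|_\infty^d$ and $s_n=\rho$, and divide by $b^d$. Outside an event of probability $O(n^{-2})$, for all $w\in S_n$ and both signs,

  $$|p_n^\pm(w)-Ep_n^\pm(w)|\le B\rho\,Ep_n^\pm(w)+\frac{3\ln n}{nb^d\rho}=O(\rho),\tag{7}$$

  by (6) and (3).

The proposition follows from (5), (6) and (7). □
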